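# SCHATTEN-p RECOVERY UNDER THE p-SPHERICAL SECTION PROPERTY: THE EXACT WORST-CASE BOUND AND A LARGER BOUND FOR MOST WIDE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the null space of a linear map on $m\times n$ matrices have the $p$-spherical section property with constant $\Delta$, where $0<p\le1$. Feng and Zhang proved that Schatten-$p$ minimization then recovers every matrix of rank below $\Delta/12$. We first determine the exact worst-case condition, whose dimension-free form is $\operatorname{rank}\le2^{-2/(2-p)}\Delta$. Our main result passes this barrier for wide matrices, with the map still fixed and arbitrary. Suppose $\Delta\ge L$ and $n\ge Lm^2/\Delta$, where $L=L(p,\varepsilon)$. Then, for all but an exponentially small fraction of the row spaces of dimension $r\le(1-\varepsilon)\Delta/(1+p^2)$, every matrix with that row space is recovered, and recovery is stable. If the property holds with an exponent $s>p$, then $n\ge Lm$ suffices, with $L$ depending also on $s$. The proof gives a constant $\kappa_p\le1+p^2$, which is optimal when the row space may be drawn from any prescribed subspace of large enough dimension.

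## 1. Introduction

Let $m\le n$, let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^M$ be linear, and let $b=\mathcal A(X_0)$. Low-rank matrix recovery seeks $X_0$ through the problem

$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{1}$$

Its standard convex relaxation is

$$\min_X\ \|X\|_*\quad\text{s.t.}\quad\mathcal A(X)=b.\tag{2}$$

This is the case $p=1$ of Schatten-$p$ minimization,

$$\min_X\ \|X\|_p\quad\text{s.t.}\quad\mathcal A(X)=b,\tag{3}$$

where $\|X\|_p^p=\sum_i\sigma_i^p(X)$ and $0<p\le1$.

A spherical section condition says that every nonzero matrix in the null space of $\mathcal A$ has effective rank at least $\Delta$. Y. Zhang [14] used such a condition for sparse vectors. For problem (2), Dvijotham and Fazel [4] obtained recovery of ranks below $\Delta/6$. Oymak, Mohan, Fazel and Hassibi [10] raised this to $\Delta/4$. Feng and Zhang [7] introduced the $p$-spherical section property, and obtained the bounds $\Delta/2$ for problem (1) and $\Delta/12$ for problem (3).

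The singular value inequality of Yue and So [13], extended by Audenaert [2], gives a necessary and sufficient null space condition for (3). A short computation from it yields the exact worst-case bound (Theorem 3.1). This bound improves [7] for every $p$ and reduces to that of [10] in its dimension-free form at $p=1$. It cannot be improved by any argument that must cover all matrices of a given rank.

The main contribution of this paper is that the same deterministic hypothesis gives considerably more for most wide matrices (Theorem 3.2). The operator is fixed, and only the row space of $X_0$ is random. The column space and the singular values may be chosen adversarially afterwards. The rank bounds compare as follows.

| Problem | Feng and Zhang [7] | All matrices | Most row spaces, under the size condition (6) |
|---|---|---|---|
| (1) | $\Delta/2$ | $\Delta/2$ | $(1-\varepsilon)\Delta$ |
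| (2) | $\Delta/12$ | $\Delta/4$, see [10] | $(1-\varepsilon)\Delta/2$ |
| (3) | $\Delta/12$ | $2^{-2/(2-p)}\Delta$ | $(1-\varepsilon)\Delta/(1+p^2)$ |

Gaps between uniform and nonuniform recovery are known for Gaussian operators [1, 5, 9], where the proofs use the randomness of $\mathcal A$. The idea of fixing the operator and randomizing the signal appears in the work of Eldar and Rauhut [6] on jointly sparse recovery. We are not aware of an earlier result of this kind under a spherical section condition.

Section 2 shows that the spherical section inequality survives the removal of a random row space. Section 3 derives the exact recovery theorems and examines their sharpness. Section 4 gives an error bound, and Section 5 concludes.

## 2. The p-spherical section property and random row spaces

Write $\mathcal N=\operatorname{Null}(\mathcal A)$ and assume $\mathcal N\ne\{0\}$. Singular values are arranged in nonincreasing order, and $\|\cdot\|$ is the spectral norm. For $0<p\le1$ we use the standard inequalities

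$$\|X+Y\|_p^p\le\|X\|_p^p+\|Y\|_p^p,\qquad\|XO\|_p\le\|X\|_p\|O\|,\qquad\|X\|_p^p\le\operatorname{rank}(X)^{1-p/2}\|X\|_F^p.\tag{4}$$

**Definition 2.1** ([7]). The subspace $\mathcal N$ has the *$p$-spherical section property with constant $\Delta$* if

$$\|Z\|_p^p\ge\Delta^{1-p/2}\|Z\|_F^p\quad\text{for all }Z\in\mathcal N.$$

By (4), every nonzero $Z\in\mathcal N$ then has rank at least $\Delta$. In particular, $\Delta\le m$.

**Proposition 1.** *Let $0<p\le s\le1$ and $0<\lambda\le1$. If $\|X\|_F\le1$ and $\|X\|_p^p\le\lambda\Delta^{1-p/2}$, then $\|X\|_s^s\le\sqrt\lambda\,\Delta^{1-s/2}$. Consequently, the $s$-spherical section property implies the $p$-spherical section property with the same constant.*

*Proof.* Put $\theta=(2-s)/(2-p)\in[\frac12,1]$, so that $s=\theta p+2(1-\theta)$. Hölder's inequality gives

$$\|X\|_s^s\le\|X\|_p^{p\theta}\|X\|_F^{2(1-\theta)}\le\lambda^\theta\Delta^{1-s/2}.\qquad\square$$

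**Remark 1.** The reverse implication, asserted in [7, Remark 1] for $s=1$, does not hold. Let $Z$ be diagonal with one entry $1$ and $\ell$ entries $1/\ell$. Then $\|Z\|_*\le2\|Z\|_F$, whereas $\|Z\|_p/\|Z\|_F\to\infty$ as $\ell\to\infty$ for each $p<1$.

We now describe the random row space. Fix a subspace $E\subseteq\mathbb R^n$ of dimension $d>r$; the principal case is $E=\mathbb R^n$. Let $\mathcal S$ be the set of $n\times r$ matrices whose columns are orthonormal and lie in $E$. Let $V$ be uniformly distributed on $\mathcal S$, and put $P=VV^T$.

There is an absolute constant $c_0>0$ such that every $f:\mathcal S\to\mathbb R$ that is $1$-Lipschitz for the Frobenius distance satisfies

$$\mathbb P\big(|f(V)-\mathbb Ef(V)|\ge t\big)\le2e^{-c_0dt^2}\qquad(t>0).\tag{5}$$

This is concentration on $SO(d)$ [12, Theorem 5.2.7], applied to functions of the first $r$ columns.

Given $0<p\le s\le1$ and $L\ge2$, our size condition is

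$$\Delta\ge L\qquad\text{and}\qquad d\ge\begin{cases}Lm^2/\Delta,&s=p,\\Lm,&s>p.\end{cases}\tag{6}$$

When $\Delta$ is proportional to $m$, both cases ask that $d$ be at least a constant multiple of $m$.

**Theorem 2.2.** *Let $0<p\le s\le1$ and $0<\varepsilon<1$. There are $L,c>0$, depending only on $p,s,\varepsilon$, with the following property. Suppose that $\mathcal N$ has the $s$-spherical section property with constant $\Delta$, that (6) holds, and that $1\le r\le\Delta$. Then, with probability at least $1-e^{-c\Delta d}$,*

$$\|Z(I-P)\|_p^p\ge(1-\varepsilon)\Delta^{1-p/2}\|Z\|_F^p\quad\text{for all }Z\in\mathcal N.\tag{7}$$

Inequality (4) alone gives only $\Delta^{1-p/2}-r^{1-p/2}$ as the coefficient in (7). To avoid this loss, we average null space elements belonging to different sign changes of $V$. This replaces their component along $V$ by one of much smaller rank. The averaging is in the spirit of the cotype 2 inequality for the trace class [11], and is proved directly below.

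For the rest of this section write

$$[X]=\|X\|_s^s/\Delta^{1-s/2}.$$

This quantity is subadditive and $s$-homogeneous. The hypothesis on $\mathcal N$ reads $\|Z\|_F^s\le[Z]$.

**Lemma 2.3.** *Let $\mathcal N$ have the $s$-spherical section property with constant $\Delta\ge r$, and let $J$ be a power of two with $2\le J\le\Delta$. There are $r\times r$ diagonal sign matrices $S_1,\dots,S_J$ with the following property. Let $V\in\mathcal S$, $B\in\mathbb R^{m\times k}$, and $C\in\mathbb R^{m\times r}$ with $\|C\|_F\le1$. Suppose that for $a=1,\dots,J$,*

$$Z_a=C(VS_a)^T+BO_a+R_a\in\mathcal N,\qquad\|Z_a\|_F=1,\quad\|O_a\|\le1,\quad[R_a]\le\gamma.$$

*Then $1\le[B]+\sqrt{2/J}+J\gamma$.*

*Proof.* Partition $\{1,\dots,r\}$ into $J$ possibly empty sets of size at most $\lceil r/J\rceil\le2\Delta/J$. Let $\Pi_1,\dots,\Pi_J$ be the corresponding coordinate projections. Take a $J\times J$ Hadamard matrix $(h_{aj})$ and set $S_a=\sum_jh_{aj}\Pi_j$.

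Define $\widehat Z_j=J^{-1}\sum_ah_{aj}Z_a$, and define $\widehat O_j$ and $\widehat R_j$ in the same way. Orthogonality of the Hadamard matrix gives

$$\widehat Z_j=C\Pi_jV^T+B\widehat O_j+\widehat R_j\in\mathcal N,$$

$$\sum_j\|\widehat Z_j\|_F^2=1,\qquad\sum_j\widehat O_j\widehat O_j^T=\frac1J\sum_aO_aO_a^T\preceq I.$$

Let $B=\sum_i\sigma_i(B)u_iw_i^T$ be a singular value decomposition. Apply the spherical section property to $\widehat Z_j$ and then use (4):

$$\|\widehat Z_j\|_F^s\le(2/J)^{1-s/2}\|C\Pi_j\|_F^s+\Delta^{s/2-1}\sum_i\sigma_i^s(B)\|\widehat O_j^Tw_i\|_2^s+J^{1-s}\gamma.$$

Now take the $\ell_{2/s}$ norm over $j$ and use the triangle inequality. The left side has norm $1$. Since $\sum_j\|C\Pi_j\|_F^2\le1$ and $\sum_j\|\widehat O_j^Tw_i\|_2^2\le1$ for each $i$, we obtain

$$1\le(2/J)^{1-s/2}+[B]+J^{1-s/2}\gamma.$$

The claim follows because $\frac12\le1-\frac s2\le1$. $\square$

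*Proof of Theorem 2.2.* Choose a power of two $J$ with $\sqrt{2/J}\le\varepsilon/8$, and put

$$\eta=\frac{\varepsilon}{40J},\qquad\delta=\eta^{1/s}.$$

If $s=p$, let $k=m$. If $s>p$, choose $K\ge1$ with $K^{1-s/p}\le\eta$, and let $k=\min\{m,\lceil K\Delta\rceil\}$. In both cases $r\le k\le m$. We take $L\ge J$.

For $C\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{m\times k}$, let $\Omega_{C,B}(\gamma)$ be the compact set of those $V\in\mathcal S$ for which there is a decomposition

$$Z=CV^T+BO+R\in\mathcal N,\qquad\|Z\|_F=1,\quad\|O\|\le1,\quad[R]\le\gamma.$$

*Step 1: covering the failure event.* Let $\mathcal C$ be a $\delta$-net of the Frobenius unit ball of $\mathbb R^{m\times r}$, contained in that ball, with $|\mathcal C|\le(3/\delta)^{mr}$. Let $\mathcal B$ be a maximal subset of $\{B:[B]\le1-\varepsilon/2\}$ whose distinct elements satisfy $[B_1-B_2]>\eta$.

The sets $\{B:[B-B_1]\le\eta/2\}$ with $B_1\in\mathcal B$ are disjoint and lie in $\{B:[B]\le1+\eta/2\}$. Comparing volumes gives $|\mathcal B|\le(3/\eta)^{mk/s}$. Hence

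$$|\mathcal C|\,|\mathcal B|\le(3/\eta)^{2mk/s}.\tag{8}$$

Suppose that (7) fails at $V$ for some $Z$ with $\|Z\|_F=1$, and set $H=Z(I-P)$. Proposition 1 gives $[H]\le\sqrt{1-\varepsilon}\le1-\varepsilon/2$.

Truncating a singular value decomposition after $k$ terms, write $H=B'O+R'$. Here $O\in\mathbb R^{k\times n}$ has orthonormal rows and $[B']\le1-\varepsilon/2$. If $k=m$, then $R'=0$. Otherwise $s>p$ and $k\ge K\Delta$. Since $\sigma_k^p(H)\le\|H\|_p^p/k$, in that case

$$[R']\le\frac{\sigma_k^{s-p}(H)\|H\|_p^p}{\Delta^{1-s/2}}\le(k/\Delta)^{1-s/p}\le\eta.$$

Choose $C\in\mathcal C$ and $B\in\mathcal B$ with $\|ZV-C\|_F\le\delta$ and $[B'-B]\le\eta$. By (4), both $[(ZV-C)V^T]$ and $[(B'-B)O]$ are at most $\eta$. Since $Z=ZVV^T+H$, it follows that $V\in\Omega_{C,B}(3\eta)$.

*Step 2: a first probability bound.* Fix $(C,B)\in\mathcal C\times\mathcal B$ and omit these subscripts. We claim that

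$$\mathbb P\big(V\notin\Omega(4\eta)\big)\ge1/J.\tag{9}$$

Suppose not. Each $VS_a$ has the same distribution as $V$. A union bound therefore produces a $V$ with $VS_a\in\Omega(4\eta)$ for all $a$. Lemma 2.3 then gives

$$1\le1-\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon{10}<1,$$

a contradiction.

*Step 3: amplification.* Let $V\in\Omega(3\eta)$, and let $V'\in\mathcal S$ satisfy $\|V-V'\|_F\le\delta\sqrt\Delta$. The matrix $X=C(V-V')^T$ has rank at most $\Delta$, and

$$\|X\|_*\le\|C\|_F\|V-V'\|_F\le\delta\sqrt\Delta.$$

By Hölder's inequality, $\|X\|_s^s\le\Delta^{1-s}\|X\|_*^s\le\eta\Delta^{1-s/2}$. Absorbing $X$ into the remainder $R$ shows that $V'\in\Omega(4\eta)$.

We may assume that $\Omega(3\eta)$ is nonempty. Let $f$ be the distance to this set, and put $t=\delta\sqrt\Delta/2$. By (9), $\mathbb P(f>2t)\ge1/J$.

Condition (6) implies $\Delta d\ge L^2$. For $L$ large enough we thus have $2e^{-c_0dt^2}<1/J$, and (5) forces $\mathbb Ef>t$. Since $f$ vanishes on $\Omega(3\eta)$, a second use of (5) gives

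$$\mathbb P\big(V\in\Omega(3\eta)\big)\le2e^{-c_0\delta^2\Delta d/4}.$$

*Step 4: the union bound.* By Step 1 and (8), inequality (7) fails with probability at most

$$2\exp\Big(\frac{2mk}{s}\log\frac3\eta-\frac{c_0\delta^2}{4}\Delta d\Big).$$

Condition (6) gives $mk\le\Delta d/L$ when $s=p$, and $mk\le2K\Delta d/L$ when $s>p$. For $L$ large enough, the failure probability is therefore at most $e^{-c\Delta d}$ with $c=c_0\delta^2/8$. $\square$

## 3. Exact recovery in the worst case and for most row spaces

Two constants govern the results. For integers $1\le r\le m/2$, let

$$\Delta_p(r,m)=2^{2/(2-p)}\Big(r^{1-2/p}+(m-r)^{1-2/p}\Big)^{-p/(2-p)}.$$

Then $2r\le\Delta_p(r,m)<2^{2/(2-p)}r$, and $\Delta_p(r,m)/r\to2^{2/(2-p)}$ as $m/r\to\infty$. Define $\kappa_p$ by

$$\kappa_p^{1-p/2}=\sup\Big\{x^p+\beta^p-(\alpha^2+\beta^2)^{p/2}:\ x,\alpha,\beta\ge0,\ (x-\alpha)^2+\beta^2=1\Big\}.\tag{10}$$

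Proposition 2 below shows that $1\le\kappa_p\le1+p^2$ and $\kappa_1=2$.

**Theorem 3.1.** *Let $0<p\le1$ and $1\le r\le m/2$. Suppose that $\mathcal N$ has the $p$-spherical section property with constant $\Delta>\Delta_p(r,m)$. Then every $X_0$ of rank at most $r$ is the unique solution of both (1) and (3). In particular, $\operatorname{rank}(X_0)\le2^{-2/(2-p)}\Delta$ is sufficient. For $\Delta=\Delta_p(r,m)$, the conclusion about (3) fails for some $\mathcal A$.*

**Theorem 3.2.** *Let $0<p\le s\le1$ and $0<\varepsilon<1$. There are $L,c>0$, depending only on $p,s,\varepsilon$, with the following property. Suppose that $\mathcal N$ has the $s$-spherical section property with constant $\Delta$, that (6) holds, and that $1\le r\le(1-\varepsilon)\Delta$. Then, with probability at least $1-e^{-c\Delta d}$ over $V$, the following hold simultaneously for all $X_0$ with $X_0=X_0P$.*

*(i) $X_0$ is the unique solution of (1).*

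*(ii) If $r\le(1-\varepsilon)\Delta/\kappa_p$, then $X_0$ is the unique solution of (3).*

Taking $s=p$ and $E=\mathbb R^n$ gives an equivalence statement under the same null space hypothesis as in [7].

**Corollary 1.** *Let $\mathcal N$ have the $p$-spherical section property with constant $\Delta\ge L$, and let $n\ge Lm^2/\Delta$, with $L,c$ as in Theorem 3.2. Fix $X$ with*

$$\operatorname{rank}(X)\le\frac{(1-\varepsilon)\Delta}{1+p^2},$$

*and let $Q$ be a Haar-distributed $n\times n$ orthogonal matrix. With probability at least $1-e^{-c\Delta n}$, the matrix $X_0=XQ$ is the unique solution of both (1) and (3).*

*Proof of Theorem 3.1.* The difference of two matrices of rank at most $r$ has rank at most $2r<\Delta$. This proves the assertion about (1).

For (3) we use the inequality of Yue and So [13, Theorem 1]:

$$\sum_i|\sigma_i^p(X)-\sigma_i^p(Y)|\le\|X-Y\|_p^p.$$

Suppose that $0\ne Z\in\mathcal N$ and $\|X_0+Z\|_p\le\|X_0\|_p$. Scale both matrices so that $\|Z\|_p=1$, and put $h=\sum_{i\le r}\sigma_i^p(Z)$. The inequality gives $\|X_0+Z\|_p^p\ge\|X_0\|_p^p-h+(1-h)$, so $h\ge\frac12$. By Hölder's inequality,

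$$\|Z\|_F^2\ge r^{1-2/p}h^{2/p}+(m-r)^{1-2/p}(1-h)^{2/p}.$$

The right side is convex in $h$ and is smallest at $h=r/m\le\frac12$. It is therefore at least its value at $h=\frac12$, which is $\Delta_p(r,m)^{1-2/p}$. Definition 2.1 gives $\|Z\|_F^2\le\Delta^{1-2/p}$. Hence $\Delta\le\Delta_p(r,m)$, a contradiction.

If $1\le r\le2^{-2/(2-p)}\Delta$, then $r<m/2$ and $\Delta>\Delta_p(r,m)$. This gives the dimension-free condition.

For the last assertion, let $\mathcal N$ be spanned by a diagonal matrix $Z$ with $r$ entries $(2r)^{-1/p}$ followed by $m-r$ entries $(2(m-r))^{-1/p}$. It has the property with constant $\Delta_p(r,m)$. If $-X_0$ consists of the first $r$ diagonal entries of $Z$, then $\|X_0+Z\|_p=\|X_0\|_p$. $\square$

Theorem 3.2 rests on the following deterministic inequality.

**Lemma 3.3.** *Let $P$ be an orthogonal projection of rank $r\le m$ on $\mathbb R^n$, and let $X=XP$. Then every $Z\in\mathbb R^{m\times n}$ satisfies*

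$$\|X+Z\|_p^p-\|X\|_p^p\ge\|Z(I-P)\|_p^p-(\kappa_pr)^{1-p/2}\|Z\|_F^p.$$

*Proof.* Put $Y=X+Z$, so that $Y(I-P)=Z(I-P)$. Let $x_i,\alpha_i,\beta_i$ be the singular values of $X$, $YP$ and $Z(I-P)$, respectively. Then $x_i=\alpha_i=0$ for $i>r$.

We have $YY^T=YPY^T+Y(I-P)Y^T$. By Ky Fan's inequality [3], the eigenvalues of $YY^T$ are majorized by $(\alpha_i^2+\beta_i^2)_i$. Since $t\mapsto t^{p/2}$ is concave,

$$\|Y\|_p^p\ge\sum_{i=1}^m(\alpha_i^2+\beta_i^2)^{p/2}.$$

Mirsky's inequality [3] gives $\sum_i(x_i-\alpha_i)^2\le\|ZP\|_F^2$. Therefore $\sum_i\big((x_i-\alpha_i)^2+\beta_i^2\big)\le\|Z\|_F^2$. Using (10), homogeneity and Hölder's inequality, we conclude that

$$\begin{aligned}
\|Z(I-P)\|_p^p+\|X\|_p^p-\|Y\|_p^p
&\le\sum_{i\le r}\Big(x_i^p+\beta_i^p-(\alpha_i^2+\beta_i^2)^{p/2}\Big)\\
&\le\kappa_p^{1-p/2}\sum_{i\le r}\big((x_i-\alpha_i)^2+\beta_i^2\big)^{p/2}\\
&\le(\kappa_pr)^{1-p/2}\|Z\|_F^p.\qquad\square
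\end{aligned}$$

*Proof of Theorem 3.2.* Apply Theorem 2.2 with $\varepsilon/4$ in place of $\varepsilon$, and work on the resulting event. Note that $(1-\varepsilon)^{1-p/2}\le1-\varepsilon/2$.

(i) Let $Y$ be feasible with $\operatorname{rank}(Y)\le r$, and put $Z=Y-X_0$. Then $Z(I-P)=Y(I-P)$ has rank at most $r$. Hence

$$(1-\varepsilon/4)\Delta^{1-p/2}\|Z\|_F^p\le\|Z(I-P)\|_p^p\le(1-\varepsilon/2)\Delta^{1-p/2}\|Z\|_F^p,$$

and so $Z=0$.

(ii) For every $Z\in\mathcal N$, Lemma 3.3 gives

$$\|X_0+Z\|_p^p-\|X_0\|_p^p\ge\frac\varepsilon4\Delta^{1-p/2}\|Z\|_F^p.$$

The right side is positive unless $Z=0$. $\square$

**Proposition 2.** *For $0<p\le1$ we have $1\le\kappa_p\le1+p^2$. Moreover, $\kappa_1=2$.*

*Proof.* The triple $(x,\alpha,\beta)=(1,0,0)$ gives $\kappa_p\ge1$. For $p=1$, take $\beta=x-\alpha=1/\sqrt2$ and let $\alpha\to\infty$. This gives $\kappa_1\ge2$.

For the upper bound, take an admissible triple and put

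$$y=(\alpha^2+\beta^2)^{1/2},\qquad F=x^p+\beta^p-y^p.$$

If $x\le y$ or $\beta=0$, then $F\le1$. We may thus assume that $0<\beta<1$ and $\zeta:=x-\alpha=\sqrt{1-\beta^2}$.

We have $y\ge x-\zeta$. By Cauchy–Schwarz, we also have $y\ge\alpha\beta+\beta\zeta=x\beta$. Put $x_*=\zeta/(1-\beta)>1$, and use the second bound when $x\le x_*$ and the first when $x\ge x_*$. Since $x^p-(x-\zeta)^p$ is nonincreasing in $x$, both cases give $x^p-y^p\le x_*^p(1-\beta^p)$.

Writing $\beta=e^{-u}$ and $x_*=e^v$, we obtain

$$F-1\le(1-\beta^p)(x_*^p-1)=p^2g(p),\qquad g(q)=\int_0^u\!\!\int_0^ve^{q(w'-w)}\,dw'\,dw.$$

The function $g$ is convex, so it suffices to bound it at $0$ and $1$. First, $g(1)=\zeta+\beta-1\le\sqrt2-1$.

Next, $\sinh u=(1-\beta^2)/(2\beta)$ and $\sinh2v=2\beta/(1-\beta^2)$. Cauchy–Schwarz applied to the power series of $\sinh$ gives

$$\sinh^2\sqrt{2uv}\le\sinh u\,\sinh2v=1.$$

Hence $g(0)=uv\le\frac12\log^2(1+\sqrt2)<\sqrt2-1$. It follows that

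$$F\le1+(\sqrt2-1)p^2\le\sqrt{1+p^2}\le(1+p^2)^{1-p/2}.\qquad\square$$

We turn to the sharpness of Theorem 3.2. Say that $V$ *fails* for (1), or for (3), if some $X_0=X_0P$ is not the unique solution of that problem.

**Proposition 3.** *Let $0<p\le1$ and $0<\varepsilon<1$. There are integers $\ell$ and $K$, depending only on $p$ and $\varepsilon$, for which the following hold.*

*(a) For all $d>r\ge1$ and $m=(\ell+1)r$, there are $n$, a $d$-dimensional $E$, and $\mathcal A$ such that every $V\in\mathcal S$ fails for (3), although $\mathcal N$ has the $p$-spherical section property with constant $(1-\varepsilon)\kappa_pr$.*

*(b) For $1\le r\le m$, $n\ge Km$ and $E=\mathbb R^n$, there is $\mathcal A$ such that almost every $V$ fails for (1) and for (3), although $\mathcal N$ has the $1$-spherical section property with constant $(1-\varepsilon)r$.*

*(c) For $1\le r\le d/2$ and $m=n\ge Kd$, there are a $d$-dimensional $E$ and $\mathcal A$ such that $V$ fails for each of (1) and (3) with probability at least $\frac12$, although $\mathcal N$ has the $1$-spherical section property with constant $2(1-\varepsilon)r$.*

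Since $r$ and $d$ in (a) may be arbitrarily large, $\kappa_p$ cannot be lowered in Theorem 3.2(ii) with $s=p$. Part (b) shows that the bound in Theorem 3.2(i) is asymptotically optimal. Part (c) shows that for $p<1$ the requirement $d\ge Lm$ cannot be weakened by more than a constant factor.

*Proof.* (a) Choose a triple in (10) whose value exceeds $((1-\varepsilon)\kappa_p)^{1-p/2}$ and for which

$$\mu:=x^p-(\alpha^2+\beta^2)^{p/2}>0.$$

This is possible because triples with $\mu\le0$ have value at most $1$, and $(1,0,0)$ has value $1$. Put $\tau=(\mu/\ell)^{1/p}$.

For $W\in\mathbb R^{r\times d}$, let $T_j(W)=r^{-1/2}I_j\otimes\operatorname{vec}(W)^T$. All $j$ singular values of this matrix equal $\|W\|_F/\sqrt r$. Let $\mathcal N$ be the range of the linear map

$$Z(W)=\begin{pmatrix}(\alpha-x)W&\beta T_r(W)&0\\0&0&\tau T_{\ell r}(W)\end{pmatrix},$$

and let $E$ be spanned by the first $d$ coordinates.

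If $\|W\|_F^2=r$, then $\|Z(W)\|_F^2=r(1+\ell\tau^2)$. Deleting the first block column shows that $\|Z(W)\|_p^p\ge r(\beta^p+\mu)$. Since $\ell\tau^2\to0$ as $\ell\to\infty$, the stated section constant holds for large $\ell$.

Given $V\in\mathcal S$, write $V^T=(W,0,0)$. Let $X_0$ have $xV^T$ as its first $r$ rows and zeros below. Then $X_0+Z(W)$ has $r$ singular values equal to $(\alpha^2+\beta^2)^{1/2}$ and $\ell r$ equal to $\tau$. Thus $\|X_0+Z(W)\|_p^p=rx^p=\|X_0\|_p^p$, and $V$ fails.

For (b) and (c) we use Gordon's theorem [8]. It implies that a closed subset of the unit sphere with Gaussian width below $\sqrt{M-1}$ is missed by some subspace of codimension at most $M$. In $\mathbb R^{m_1\times m_2}$, the set $\{\|Z\|_F=1,\ \|Z\|_*\le\sqrt\Delta\}$ has width at most $\sqrt\Delta(\sqrt{m_1}+\sqrt{m_2})$.

Consequently, for large $K$ the following holds whenever $1\le j\le m_1$ and $m_2\ge Km_1$. Some subspace of codimension less than $jm_2$ has the $1$-spherical section property with constant $(1-\varepsilon)j$.

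(b) Take $(m_1,m_2,j)=(m,n,r)$, and fix $U\in\mathbb R^{m\times r}$ of rank $r$. By dimension counting, $UW_0\in\mathcal N$ for some nonzero $W_0\in\mathbb R^{r\times n}$. On each line parallel to $W_0$, at most one $W$ can make $UW$ the unique solution of the given problem. By Fubini's theorem, recovery of $UW$ fails almost surely for Gaussian $W$. The row space of such a $W$ is uniformly distributed.

(c) Take $(m_1,m_2,j)=(d,m,2r)$. Transpose the subspace, append zero columns, and let $E$ be spanned by the first $d$ coordinates. Let $(V,V')$ be a uniform orthonormal $2r$-frame in $E$, with projections $P,P'$.

Dimension counting gives a nonzero $Z=ZP+ZP'\in\mathcal N$. The distinct matrices $ZP$ and $-ZP'$ have the same measurements, so at least one of $V,V'$ fails. The two have the same distribution. $\square$

**Remark 2.** For a Gaussian map with $M$ measurements and $r\ll m\ll n$, Gordon's theorem gives $\Delta\approx M/n$. In this regime the phase transition of (2) for a fixed matrix lies at $M\approx2rn$ [1, 9], that is, at $r\approx\Delta/2$. So, under (6) with $s=p=1$, every operator with section constant $\Delta$ reaches the Gaussian threshold for most row spaces.

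## 4. Error bound for approximately low-rank matrices

The same rank condition also controls the error when $X_0$ has a component outside the random row space.

**Theorem 4.1.** *Assume the hypotheses of Theorem 3.2, and let $r\le(1-\varepsilon)\Delta/\kappa_p$. With probability at least $1-e^{-c\Delta d}$, every $X_0\in\mathbb R^{m\times n}$ and every corresponding solution $X^*$ of (3) satisfy*

$$\|X^*-X_0\|_p^p\le\frac{16}{\varepsilon}\|X_0-X_0P\|_p^p,\qquad\|X^*-X_0\|_F^p\le\frac{8}{\varepsilon\Delta^{1-p/2}}\|X_0-X_0P\|_p^p.$$

*Proof.* Work on the event used for Theorem 3.2. Put

$$Z=X^*-X_0,\qquad X=X_0P,\qquad\rho=\|X_0-X\|_p^p,\qquad D=\Delta^{1-p/2}\|Z\|_F^p.$$

By (4) and the optimality of $X^*$,

$$\|X+Z\|_p^p\le\|X^*\|_p^p+\rho\le\|X_0\|_p^p+\rho\le\|X\|_p^p+2\rho.$$

Theorem 2.2 and Lemma 3.3 then give

$$(1-\varepsilon/4)D\le\|Z(I-P)\|_p^p\le2\rho+(1-\varepsilon/2)D.$$

Hence $D\le8\rho/\varepsilon$, which is the second estimate.

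Since $\kappa_p\ge1$, we also have $\|ZP\|_p^p\le r^{1-p/2}\|Z\|_F^p\le(1-\varepsilon/2)D$. Therefore

$$\|Z\|_p^p\le\|ZP\|_p^p+\|Z(I-P)\|_p^p\le2\rho+(2-\varepsilon)D\le\frac{16\rho}{\varepsilon}.\qquad\square$$

**Remark 3.** Let $E=\mathbb R^n$ and $X_0=XQ$, where $X$ is any fixed matrix and $Q$ is Haar-distributed. Take $V=Q^TV_0$, where $V_0$ holds $r$ leading right singular vectors of $X$. Then $X_0P$ is a best rank-$r$ approximation $X_0^r$ of $X_0$. Theorem 4.1 thus bounds the error by $\|X_0-X_0^r\|_p^p$, as in [7, Theorem 4.1].

## 5. Conclusions

Under the $p$-spherical section property, $\Delta>\Delta_p(r,m)$ is the exact condition that guarantees recovery of all matrices of rank $r\le m/2$ by Schatten-$p$ minimization. Under the size condition (6), most row spaces allow exact and stable recovery up to rank $(1-\varepsilon)\Delta/\kappa_p$. This bound is at least $(1-\varepsilon)\Delta/(1+p^2)$, and it approaches the limit for rank minimization as $p\to0$.

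Three questions remain open. First, Theorem 3.2 does not cover square matrices, and its constant $L$ is large and has not been optimized. Second, we do not know whether $d\ge Lm$ suffices when $s=p$ and $\Delta\ll m$. Third, the examples proving optimality of $\kappa_p$ use a proper subspace $E$. For $E=\mathbb R^n$ and $p<1$, we have shown only that the best constant lies between $1$ and $\kappa_p$.
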